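\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,fullpage,parskip}
\usepackage{algorithmic,algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lap}{\texttt{Lap}}
\newcommand{\expo}{\texttt{Expo}}
\newcommand{\AT}{\texttt{AboveThreshold}}
\DeclareMathOperator{\inw}{in}
\DeclareMathOperator{\crw}{cr}

\begin{document}

\title{Unbounded Differentially Private Maximum Estimation\\ in Every Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A purely differentially private estimate of the maximum of one-dimensional data has rank error $\Theta(\log N/\eps)$ on a domain of $N$ points.
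We show that in two and three dimensions the same error suffices to release the maximum in every direction at once, and with it an approximate convex hull of the data.
More generally, we release a synthetic dataset that preserves all halfspace counts up to a factor $1\pm\zeta$ and an additive $O_\zeta(\log N/\eps)$.
No bound on the data has to be known: for integer data of unknown magnitude $R$ the error is $O(\log R/\eps)$.
Previous general bounds for these tasks under pure differential privacy grew polynomially in the number of records or the size of the domain.
Our algorithm partitions the domain through repeated calls to $\AT$ with thresholds as low as a constant, and it uses multiplicative weights to control the resulting false alarms.
We also show that the result is special to low dimension. In five dimensions, every mechanism has rank error $\Omega(\log^2 N/\eps)$.
\end{abstract}

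\section{Introduction}

The maximum of a dataset tells us where the data ends.
Private algorithms need this information constantly, because they clip the data to a bounded region and then add noise in proportion to its size.
The exact maximum belongs to a single individual and cannot be released.
One asks instead for a value that does not overshoot the data and is exceeded by few records. The number of these records is the rank error.

In one dimension this problem can be solved with the exponential mechanism \cite{smith}.
Durfee \cite{durfee} showed that a scan through increasing candidates with $\AT$ estimates the highest quantiles without any prior bound on the data.
For vector data he suggests applying the scan to the norms, which gives a ball around the origin.
A ball says little about data that is correlated, skewed or close to a plane.
A full description of where the data ends is its maximum in every direction, or equivalently its convex hull.
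One record can affect the maximum in half of all directions, so treating the directions separately and composing gives very large error.

\subsection{Our contributions}

We prove that in up to three dimensions, all directions together cost only a constant factor more than one.
For any domain of $N$ points in $\R^3$, we give an $\eps$-differentially private mechanism that with probability $1-\beta$ has rank error $O(\log(N/\beta)/\eps)$ in every direction (Corollary~\ref{cor:max}).
This matches the lower bound for a single maximum on a line.
The bound does not depend on the number of records. It involves no geometric approximation and no assumption on the shape of the data.

This follows from a stronger statement (Theorem~\ref{thm:halfspace}).
We release a synthetic dataset on which every halfspace count is correct up to a factor $1\pm\zeta$ and an additive $\zeta^{-O(1)}\cdot O(\log(N/\beta)/\eps)$.
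It therefore gives every quantile in every direction, with the best accuracy at the extremes.
The same guarantee holds for disks in the plane, for orthants in $\R^3$, and for the maximum over every time window of timestamped data.
All of these results extend to unbounded domains, with $N$ determined by the actual magnitude of the data (Theorem~\ref{thm:unbounded}).

Our algorithm removes one cell at a time from the domain and publishes a noisy count for each.
Classical geometric partitions ensure that a halfspace with few records cuts only logarithmically many cells.
However, certifying with high probability that a cell is occupied takes about $\log N/\eps$ records, and the product of the two is $\log^2N/\eps$.
To remove a logarithm we give up on certifying cells.
Our thresholds start at $O(1/\eps)$ records, so many of the selected cells may in fact be empty.
We keep a weight on each halfspace that rises when it cuts a selected cell or is exposed to a false alarm, and falls when it contains a selected cell.
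A single bound on the total weight then controls both sources of error for all halfspaces.

Finally, we show that the second logarithm is unavoidable in general.
On the five-dimensional grid, rank error $\Omega(\log^2N/\eps)$ is necessary (Theorem~\ref{thm:five}).
In particular our upper bound cannot follow from bounded VC dimension.

Dimension four remains open.
Our results are theoretical: the constants are large, the dependence on $\zeta$ is not optimized, and the running time is polynomial in $N$ rather than in $\log N$.

\subsection{Background literature}

On a line, counts with relative error and logarithmic additive error follow from the private partitions of Dwork, Naor, Reingold and Rothblum \cite{dnrr}.
In the plane, Muthukrishnan and Nikolov \cite{mn} showed that purely additive error for halfplanes must be polynomial in $N$, so some relaxation is necessary.
Huang and Yi \cite{hy} relax the boundary of the range. We keep the boundary exact and allow relative error.

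The closest result in our model is the PREM framework of Ghazi et al.\ \cite{prem}, which applies to arbitrary counting queries.
For halfspaces in fixed dimension, $n$ records and constant $\zeta$, its additive error is $\tilde O(\sqrt{n/\eps}\,\log N+1/\eps)$ under pure privacy.
Under $(\eps,\delta)$-privacy it is $\tilde O((\log n\log N\log(1/\delta))^{3/2}/\eps)$.
Fitzsimons \cite{fitz} obtains the square-root rate under pure privacy without relative error.
In dimension at most three, our pure bound improves on the additive terms of all of these, including the approximate one.

Private algorithms for finding one point of the convex hull are given in \cite{bmns,kss}.
Gao and Sheffet \cite{gs} approximate a whole Tukey depth region under $(\eps,\delta)$-privacy, with a running time that is polylogarithmic in the size of the domain.
Their output is accurate up to a geometric scaling, and their loss in depth grows polynomially as the scaling factor approaches one.

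We build on several known techniques.
Iterative reweighting of ranges goes back to Chazelle and Welzl \cite{cw}, and our starting point is Matou\v{s}ek's proof of the shallow partition theorem \cite{mat}.
We refine cells as in hierarchical cuttings \cite{chazelle}, with thresholds that grow linearly with depth as in PrivTree \cite{privtree}.
Deleting the records that trigger a threshold test is due to Kaplan, Mansour and Stemmer \cite{kms}.
Our privacy proof is the argument of Ghazi, Kamath, Kumar, Manurangsi and Sealfon \cite{gkkms}, who combine exponential noise with subsampling.
The lower bound is a packing argument \cite{ht} that uses a standard lifting of point-line incidences to $\R^5$.
Its combinatorial part is closely related to the optimal lower bound of Hoshen and Samotij \cite{hs} on epsilon-nets for lines.

\subsection{Organization}

Section~\ref{sec:prelim} contains definitions and the results we cite.
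Section~\ref{sec:partition} gives the partition algorithm and its analysis.
Section~\ref{sec:max} applies it to maximum estimation and removes the bounds on the data.
Section~\ref{sec:lower} proves the lower bounds.
Appendices~\ref{app:geometry} and~\ref{app:lines} prove the geometric lemmas used in Sections~\ref{sec:partition} and~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

A dataset $x$ is a finite multiset of records from a domain $X$, and $x(C)$ is the number of records in a set $C$.
Throughout, $\eps,\zeta\in(0,1]$ and $\beta\in(0,1/2]$. We write $[k]=\{1,\dots,k\}$.

\begin{definition}[\cite{dmns}]
Two datasets are neighboring if one is obtained from the other by replacing a record.
A mechanism $\mathcal M$ is $\eps$-differentially private ($\eps$-DP) if $\Pr[\mathcal M(x)\in E]\le e^{\eps}\Pr[\mathcal M(x')\in E]$ for all neighboring $x,x'$ and all events $E$.
\end{definition}

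Our mechanisms satisfy the same inequality when a record is added or removed.

\begin{definition}
Let $x$ be a dataset in $\R^d$. A function $m$ from nonzero vectors to $\R\cup\{-\infty\}$ has \emph{rank error $\alpha$ in every direction} if, for every $u\neq0$,
\[
m(u)\le\max_{z\in x}\langle u,z\rangle
\qquad\text{and}\qquad
x(\{z:\langle u,z\rangle>m(u)\})\le\alpha .
\]
\end{definition}

\begin{definition}
Let $Q$ be a family of sets, called ranges. Answers $a:Q\to\R$ are \emph{$(\zeta,\alpha)$-accurate} for $x$ if $|a(q)-x(q)|\le\zeta x(q)+\alpha$ for all $q\in Q$.
\end{definition}

We write $\lap(s)$ and $\expo(s)$ for the Laplace and exponential distributions with scale $s$.
The algorithm $\AT$ \cite{dnrrv} adds noise once to a threshold, adds fresh noise to each query in a stream, and halts at the first noisy query that reaches the noisy threshold.
A stream is monotonic if, between any two neighbors, all queries move weakly in the same direction.

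\begin{proposition}[Corollary 3.1 of \cite{durfee}]\label{prop:at}
For monotonic queries of sensitivity one, $\AT$ with threshold noise $\expo(1/\eps_1)$ and query noise $\expo(1/\eps_2)$ is $(\eps_1+\eps_2)$-DP.
\end{proposition}

Our main geometric tool is the shallow cutting lemma.

\begin{proposition}[\cite{mat}]\label{prop:cutting}
There is a constant $c_0\ge1$ with the following property.
Given $m$ nonvertical planes in general position in $\R^3$ and parameters $1\le r\le m$ and $0\le k\le m$, the points lying above at most $k$ of the planes can be covered by at most $c_0r(1+kr/m)^2$ closed, possibly unbounded, full-dimensional simplices, such that the interior of each simplex meets at most $m/r$ of the planes.
\end{proposition}

\section{Private Partitioning with Above Threshold}\label{sec:partition}

This section gives our main algorithm.
We first isolate the two properties of halfspaces that it needs, and then prove privacy and accuracy for any family of ranges with these properties.

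\subsection{Splittable ranges}

Let $|X|=N$ and let $Q$ be a nonempty family of subsets of $X$.
A \emph{cell} is a nonempty subset of $X$. A range \emph{crosses} a cell if it contains some but not all of its points.
For positive weights $w$ on $Q$, let $W$ be the total weight, $\inw(C)$ the weight of the ranges containing $C$, and $\crw(C)$ the weight of the ranges crossing $C$.
Passing to a subcell cannot increase $\crw$.

\begin{definition}
For an integer $b\ge2$, the pair $(X,Q)$ is \emph{$b$-splittable} if the following hold for all positive weights.
\begin{itemize}
\item[(S1)] Every cell $C$ has a partition into at most $b$ cells $C'$ with $\crw(C')\le\crw(C)/2$.
\item[(S2)] For every $s\in(0,1]$, the set $\{z:\inw(\{z\})\le sW\}$ has a partition into at most $b/s$ cells $C'$ with $\crw(C')\le sW$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:split}
There is an absolute constant $b$ such that every finite $X\subset\R^3$ is $b$-splittable for the ranges consisting of the points of $X$ above a nonvertical plane.
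\end{lemma}

The goal of this section is the following theorem.

\begin{theorem}\label{thm:abstract}
If $(X,Q)$ is $b$-splittable, then there is an $\eps$-DP mechanism whose answers on any dataset are $(\zeta,\alpha)$-accurate with probability at least $1-\beta$, where
\[
\alpha=\Big(\frac2\zeta\Big)^{c_b}\,\frac{\ln(N|Q|/\beta)}{\eps}
\]
and $c_b$ depends only on $b$.
\end{theorem}

The candidates that we test come from a forest of cells.
Its key property is (F2) below: the weight crossing a cell is small compared to either the weight containing it or a $1/r$ share of the total.
We prove Lemmas~\ref{lem:split} and~\ref{lem:forest} in Appendix~\ref{app:geometry}.

\begin{lemma}\label{lem:forest}
Let $(X,Q)$ be $b$-splittable, let $\theta\in(0,1/10]$, and put $K=24\,b^{\lceil\log_2(4/\theta)\rceil+2}$.
For any $Z\subseteq X$, positive weights $w$, $r\ge1$ and integer $J\ge2+\log_2r$, there is a forest whose nodes are cells $C$ with levels $j(C)\in[J]$, with the following properties.
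The roots partition $Z$. Each node of level $j<J$ is partitioned by at most $b$ children of level $j+1$. Moreover:
\begin{itemize}
\item[(F1)] The levels of the roots sum to at most $Kr$.
\item[(F2)] Every node $C$ of level $j$ has $2^j\crw(C)\le\theta\,(\inw(C)+W/r)$.
\item[(F3)] There are at most $Krb^j$ nodes of level $j$, and their values $\inw(C)$ sum to at most $Kjb^jW$.
\end{itemize}
\end{lemma}

Roots may have different levels, and the same set may appear as a node at several levels.

\subsection{Partition algorithm}

The algorithm will be run on a random subsample $S$ of the dataset. Set
\begin{gather*}
\kappa=\lceil\ln(16b)\rceil,\qquad \theta=\frac{\zeta}{20b\kappa},\qquad L=\lceil\ln(8N|Q|/\beta)\rceil,\\
r_0=2^{\lceil\log_2N\rceil}L,\qquad J=2r_0,\qquad M=NJ^2,
\end{gather*}
and take $K$ from Lemma~\ref{lem:forest}. The choice of $\kappa$ ensures
\begin{equation}\label{eq:kappa}
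\sum_{j\ge1}j^3b^je^{-\kappa j}\le\frac12 .
\end{equation}

To \emph{test} a cell $C$ at level $j$, we draw fresh noise and say that $C$ \emph{fires} if $S(C)+\expo(1)\ge\kappa j$.
This happens with probability $\min\{1,e^{S(C)-\kappa j}\}$.
To \emph{release} $C$, we publish $C$ and $\hat S(C)=S(C)+\lap(1)$, and delete the points of $C$ from the remaining domain $Z$.

\begin{algorithm}[ht]
\caption{Reweighted partition\label{alg:main}}
\begin{algorithmic}[1]
\REQUIRE Dataset $S$, a $b$-splittable pair $(X,Q)$, and parameters $\zeta,\beta$
\STATE Set $Z=X$ and $w(q)=1$ for all $q\in Q$
\STATE Test every singleton at level $L$ and release those that fire\label{line:single}
\FOR{each phase $r=r_0,\ r_0/2,\ r_0/4,\ \dots,\ L$}
\FOR{$32b\kappa M$ rounds}
\STATE Build the forest of Lemma~\ref{lem:forest} for $(Z,w,r,J)$ by a fixed rule
\STATE For each $q$, set $\lambda(q)=\frac1M\sum_{\text{nodes }C\subseteq q}j(C)^2e^{-\kappa j(C)}$
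\STATE Choose at most one node as the seed, choosing $C$ with probability $j(C)/M$
\STATE Test the nodes of the seed's subtree at their levels, children before parents, until one fires\label{line:scan}
\IF{a node $C$ fired}
\STATE Release $C$
\STATE Multiply $w(q)$ by $2^{j(C)}$ if $q$ crosses $C$, and by $1-2\theta$ if $q$ contains $C$
\ENDIF
\STATE Multiply every $w(q)$ by $1+\lambda(q)$
\ENDFOR
\ENDFOR
\STATE Output $a(q)=\sum_{\text{released }C\subseteq q}\hat S(C)$ for each $q$
\end{algorithmic}
\end{algorithm}

Each level has at most $N$ nodes, so the seed probabilities sum to at most one. A round without a seed performs no tests.
Line~\ref{line:scan} is a call to $\AT$ with exponential query noise and no threshold noise. Subsampling will take the place of the threshold noise.

\subsection{Privacy analysis}

\begin{lemma}\label{lem:privacy}
Let $S$ keep each record of $x$ independently with probability $p=\eps/13$. Then running Algorithm~\ref{alg:main} on $S$ is $\eps$-DP, both for replacing a record and for adding or removing one.
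\end{lemma}

\begin{proof}
We follow \cite{gkkms}. Fix a transcript of all seeds, test outcomes and noisy counts.
The transcript determines all weights, forests and tested cells.
Its density is a product of seed probabilities, which do not depend on $S$, one factor for each test, and one Laplace density for each released cell.

Add a record $z$ to $S$. The factor of a test that did not fire cannot increase.
The cells that fired are disjoint, so at most one contains $z$. For that cell, the firing probability and the Laplace density each grow by a factor of at most $e$.
So the density grows by a factor of at most $e^2$.

Now add $z$ to $x$. It enters the subsample with probability $p$, so the density of the transcript is multiplied by a number between $1-p\ge e^{-\eps/2}$ and $1-p+pe^2\le e^{\eps/2}$.
A replacement is a removal followed by an addition.
\end{proof}

\subsection{Accuracy analysis}

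Fix $S$. Call a node $C$ \emph{heavy} if $S(C)\ge\kappa j(C)$ and \emph{light} otherwise. A heavy node fires whenever it is tested.
A \emph{false alarm} is the release of a cell with $S(C)=0$.
We begin by showing that released cells are never too full and that false alarms are governed by $\lambda$.

\begin{lemma}\label{lem:size}
After line~\ref{line:single} we have $S(Z)\le\kappa r_0$, and every node of level $J$ is light. Every node $C$ released in a round has $S(C)\le2b\kappa\,j(C)$.
\end{lemma}

\begin{proof}
A singleton that did not fire holds fewer than $\kappa L$ records, so $S(Z)\le\kappa LN\le\kappa r_0<\kappa J$. This proves the first two claims, and the last one at level $J$.
If a node of level $j<J$ is released, then its children were tested and did not fire. They are therefore light, and $S(C)\le b\kappa(j+1)\le2b\kappa j$.
\end{proof}

\begin{lemma}\label{lem:alarm}
In any round of phase $r$, conditioned on the past, a false alarm has probability at most $Kr/M$, and a false alarm on a cell contained in $q$ has probability at most $\lambda(q)$.
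Furthermore $\lambda(q)\le1$ and $\sum_qw(q)\lambda(q)\le KW/M$.
\end{lemma}

\begin{proof}
A node of level $j$ is tested only if it or an ancestor is the seed, which has probability at most $j^2/M$.
If it is empty, it then fires with probability $e^{-\kappa j}$.
Summing over the nodes contained in $q$ gives $\lambda(q)$. Summing over all nodes gives at most $Kr/M$ by (F3) and \eqref{eq:kappa}.
Each level has at most $N\le M$ nodes, so $\lambda(q)\le1$. Finally, again by (F3) and \eqref{eq:kappa},
\[
\sum_qw(q)\lambda(q)=\frac1M\sum_C\inw(C)\,j(C)^2e^{-\kappa j(C)}\le\frac{KW}{M}\sum_{j\ge1}j^3b^je^{-\kappa j}\le\frac{KW}M. \qedhere
\]
\end{proof}

Next we show that the number of remaining records keeps pace with $r$, although the algorithm never measures it.

\begin{lemma}\label{lem:progress}
With probability at least $1-4e^{-L}$, every phase $r$ ends with $S(Z)\le2\kappa Kr$ and releases at most $68b\kappa Kr$ cells.
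\end{lemma}

\begin{proof}
By Lemma~\ref{lem:size} and induction, we may assume that phase $r$ starts with $S(Z)\le4\kappa Kr$.

Consider a round that starts with $S(Z)>2\kappa Kr$.
Nodes of level $J$ are light, so every point of $Z$ lies in a light root or in a light child of a heavy node. By (F1),
\[
S(Z)\le\kappa Kr+2b\kappa\sum_{C\text{ heavy}}j(C).
\]
The seed is therefore heavy with probability at least $Kr/(2bM)$.
Given a heavy seed some node fires, and the probability that it is empty is at most $\sum_{j\ge1}b^je^{-\kappa j}\le1/2$.
So $S(Z)$ decreases by at least one with conditional probability at least $Kr/(4bM)$.

Suppose the phase starts with $S(Z)>2\kappa Kr$. Call a round successful if it starts with $S(Z)\le2\kappa Kr$ or decreases $S(Z)$.
The number of successful rounds stochastically dominates a binomial variable with mean $8\kappa Kr$.
By a Chernoff bound it is at least $2\kappa Kr$, except with probability $e^{-9\kappa Kr/4}\le e^{-r}$. In that case the phase ends with $S(Z)\le2\kappa Kr$.

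At most $4\kappa Kr$ cells released in the phase hold a record.
Let $F$ be the number of false alarms in the phase and let $\mu=32b\kappa Kr$.
Lemma~\ref{lem:alarm} gives $\mathbf E[2^F]\le(1+Kr/M)^{32b\kappa M}\le e^\mu$, so $\Pr[F\ge2\mu]\le(e/4)^\mu\le e^{-r}$.
The failure probabilities $2e^{-r}$ sum over the phases to at most $4e^{-L}$.
\end{proof}

The central step is a bound on the total weight. When a cell is released, the weight lost by the ranges containing it pays for almost all of the weight gained by the ranges crossing it.

\begin{lemma}\label{lem:potential}
On the event of Lemma~\ref{lem:progress}, the final total weight satisfies $\ln W\le93b\kappa KL$.
\end{lemma}

\begin{proof}
Consider a round with initial total weight $W$. If nothing fires, the new total is at most $W(1+K/M)$ by Lemma~\ref{lem:alarm}.
Suppose $C$ fires at level $j$. Since $1\le1+\lambda(q)\le2$, the new total is at most
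\[
\sum_qw(q)(1+\lambda(q))+2\cdot2^j\crw(C)-2\theta\inw(C)\le W\Big(1+\frac KM+\frac{2\theta}r\Big),
\]
where we used (F2).
Hence each phase increases $\ln W$ by at most $32b\kappa K+2\theta\cdot68b\kappa K\le46b\kappa K$.
There are $\lceil\log_2N\rceil+1\le2L$ phases, and initially $\ln W=\ln|Q|\le L$.
\end{proof}

\begin{lemma}\label{lem:accuracy}
With probability at least $1-\beta$, the output of Algorithm~\ref{alg:main} is $(\zeta,\,570b^2\kappa^2KL)$-accurate for $S$.
\end{lemma}

\begin{proof}
Fix a range $q$ and consider the nodes released during the rounds.
Let $c_q$ be the sum of the levels of those crossed by $q$. Let $m_q$ be the number contained in $q$, and let $f_q$ be the number of false alarms among these.
Released cells are disjoint, so $m_q\le S(q)+f_q$.
Let $\Lambda_q$ be the sum of $\ln(1+\lambda(q))$ over all rounds.

The final weight of $q$ is $2^{c_q}(1-2\theta)^{m_q}e^{\Lambda_q}$, and it is at most the final total weight.
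Since $-\ln(1-2\theta)\le3\theta$, on the event of Lemma~\ref{lem:progress} we have
\[
c_q\ln2+\Lambda_q\le93b\kappa KL+3\theta\,(S(q)+f_q).
\]
By Lemma~\ref{lem:alarm}, the running value of $2^{f_q}e^{-\Lambda_q}$ is a nonnegative supermartingale that starts at one. So except with probability $e^{-L}$,
\[
f_q\ln2\le\Lambda_q+L .
\]
Adding the two inequalities cancels $\Lambda_q$. As $\ln2-3\theta\ge1/3$, we obtain
\begin{equation}\label{eq:key}
c_q+f_q\le9\theta S(q)+282b\kappa KL .
\end{equation}

A record in $q$ is missed by $a(q)$ only if it lies in a released cell crossed by $q$, or in the final set $Z$.
Singletons are never crossed. By Lemmas~\ref{lem:size} and~\ref{lem:progress}, at most $2b\kappa c_q+2\kappa KL$ records are missed.

It remains to bound the noise. Except with probability $Ne^{-L}$, line~\ref{line:single} has no false alarm, and then $a(q)$ has $t\le S(q)+f_q$ Laplace terms.
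The algorithm never consults these terms when choosing cells, so they are independent given the released cells.
Since $\mathbf E[e^{\pm\theta\lap(1)}]=1/(1-\theta^2)\le e^{2\theta^2}$, their sum has absolute value at most $2\theta t+L/\theta$, except with probability $2e^{-L}$.
Combining these bounds with \eqref{eq:key} and $1/\theta\le K$,
\[
|a(q)-S(q)|\le2b\kappa(c_q+f_q)+2\theta S(q)+2\kappa KL+L/\theta\le20b\kappa\theta\,S(q)+570b^2\kappa^2KL .
\]
Here $20b\kappa\theta=\zeta$. Over all $q$, the total failure probability is at most $(4+N+3|Q|)e^{-L}\le\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Subsample as in Lemma~\ref{lem:privacy}, run Algorithm~\ref{alg:main}, and output $a(q)/p$.
The count $S(q)$ is binomial with mean $px(q)$, so $\mathbf E[e^{\pm\zeta(S(q)-px(q))}]\le e^{\zeta^2px(q)}$.
Hence $|S(q)-px(q)|\le\zeta px(q)+L/\zeta$ for all $q$, except with probability $2|Q|e^{-L}\le\beta$.
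Together with Lemma~\ref{lem:accuracy}, with probability at least $1-2\beta$ every $q$ satisfies
\[
|a(q)/p-x(q)|\le3\zeta x(q)+\big(570b^2\kappa^2K+2/\zeta\big)L/p .
\]
We have $K\le24b^2(160b\kappa/\zeta)^{\log_2b}$. Replacing $\zeta$ by $\zeta/3$ and $\beta$ by $\beta/2$ completes the proof.
\end{proof}

\section{Unbounded Maximum Estimation in Every Direction}\label{sec:max}

We now apply the partition algorithm to halfspaces, first on a finite domain and then on an unbounded one.
Maxima, quantiles and the convex hull follow by post-processing.
Everything stated for $\R^3$ also holds in lower dimensions.

\subsection{Synthetic data for halfspaces}

A synthetic dataset $y$ is a finite set of points with nonnegative weights, and $y(h)$ is its weight in $h$.

\begin{theorem}\label{thm:halfspace}
There is an absolute constant $c$ such that the following holds for every set $X$ of $N$ points in $\R^3$.
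There is an $\eps$-DP mechanism that, on any dataset $x$ from $X$, outputs a synthetic dataset $y$ for which, with probability at least $1-\beta$, every open or closed halfspace $h$ satisfies
\begin{equation}\label{eq:main}
|y(h)-x(h)|\le\zeta\,x(h)+\Big(\frac2\zeta\Big)^{c}\,\frac{\ln(N/\beta)}{\eps}.
\end{equation}
\end{theorem}

\begin{proof}
After a small shift and tilt, any halfspace cuts $X$ in the same way as the region above or below a nonvertical plane. There are $O(N^3)$ such subsets of $X$.
By Lemma~\ref{lem:split} and symmetry, we may apply Theorem~\ref{thm:abstract} to the upper ranges and to the lower ranges, each with parameters $\eps/2$, $\zeta/4$ and $\beta/2$.
This gives answers $a$ that are $(\zeta/4,\alpha)$-accurate with probability at least $1-\beta$.

By linear programming, find nonnegative weights $y$ on $X$ for which $a$ is also $(\zeta/4,\alpha)$-accurate, and output $y=0$ if there are none.
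When $a$ is accurate for $x$, the program is feasible and
\[
|y(h)-x(h)|\le\tfrac\zeta4\,(x(h)+y(h))+2\alpha\le\tfrac\zeta2\,x(h)+\tfrac12\,|y(h)-x(h)|+2\alpha .
\]
Thus $|y(h)-x(h)|\le\zeta x(h)+4\alpha$.
\end{proof}

The required cuttings can be computed in polynomial time \cite{chazelle,ct}. After one pass to count the records at each point, the mechanism uses a number of arithmetic operations polynomial in $N$, $1/\zeta$ and $\log(1/\beta)$.

\subsection{Extension to unbounded data}

We remove the bound on the domain by first running Durfee's unbounded scan \cite{durfee}, with the threshold placed slightly below the maximum.

\begin{theorem}\label{thm:unbounded}
Let $z_1,z_2,\dots$ be any fixed sequence of distinct points in $\R^3$.
There is an $\eps$-DP mechanism for datasets from this sequence that satisfies \eqref{eq:main} for every halfspace with probability at least $1-\beta$, with a larger absolute constant $c$.
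Here $N$ is the largest index that occurs in the dataset, and the mechanism is given no information about it.
\end{theorem}

\begin{proof}
For $i\ge1$, let $g_i(x)$ be the number of records with index above $2^i$. The queries $-g_i$ are monotonic and have sensitivity one.
Run $\AT$ on them with exponential noise, $\eps_1=\eps_2=\eps/4$, and threshold $-\tau$, where $\tau=(4/\eps)\ln(4/\beta)$.
When it halts at $i$, discard the records with index above $2^i$ and apply Theorem~\ref{thm:halfspace} to $\{z_1,\dots,z_{2^i}\}$ with parameters $\eps/2$ and $\beta/2$.
For fixed $i$, the retained records of two neighbors differ by at most one replacement, addition or removal.
So the mechanism is $\eps$-DP by Proposition~\ref{prop:at}, Lemma~\ref{lem:privacy} and composition.

Let $i^*=\max\{1,\lceil\log_2N\rceil\}$, so that $g_{i^*}(x)=0$.
With probability at least $1-\beta/2$, the threshold noise is at most $\tau$ and each of the first $i^*$ query noises is at most $\tau'=(4/\eps)\ln(4i^*/\beta)$.
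All noise is nonnegative. The scan therefore halts at some $i\le i^*$, and at that point $g_i(x)\le\tau+\tau'$.
So the new domain has at most $2N$ points, and discarding records changes each count by $O(\ln(N/\beta)/\eps)$.
\end{proof}

Listing $\mathbb Z^3$ by increasing $\ell_\infty$ norm gives $N\le(2R+1)^3$ for integer data of magnitude $R$.
For real data, one can round each coordinate to the candidates $\pm(\gamma^i-1)$ used in \cite{durfee}, for a fixed $\gamma>1$.
The guarantee then holds for the rounded data, and the error grows only like $\log\log R$.

\subsection{Maxima, quantiles and the convex hull}

The Tukey depth of a point is the least number of records in a closed halfspace containing it. The convex hull of the data is the set of points of positive depth.

\begin{corollary}\label{cor:max}
In the setting of Theorem~\ref{thm:halfspace} or Theorem~\ref{thm:unbounded}, there is an $\eps$-DP mechanism that with probability at least $1-\beta$ outputs, for $\alpha=O(\log(N/\beta)/\eps)$,
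\begin{enumerate}
\item a function $m$ with rank error $\alpha$ in every direction, and
\item a convex set that lies inside the convex hull of the data and contains every point of Tukey depth greater than $\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
Consider first Theorem~\ref{thm:halfspace}. Take $\zeta=1/2$ and let $\alpha_0$ be the additive term in \eqref{eq:main}.
Then $y(h)>\alpha_0$ implies $x(h)>0$, and $y(h)\le\alpha_0$ implies $x(h)\le4\alpha_0$.

Let $m(u)$ be the largest $t$ with $y(\{z:\langle u,z\rangle\ge t\})>\alpha_0$, or $-\infty$ if there is none.
The first implication shows that $m(u)$ does not exceed the true maximum. The second shows that at most $4\alpha_0$ records exceed $m(u)$.

For the convex set, remove from $\R^3$ every closed halfspace $h$ with $y(h)\le\alpha_0$.
A point outside the hull lies in a closed halfspace with no records, so it is removed. Every removed point has depth at most $4\alpha_0$.

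In the unbounded setting, apply this construction to the retained records, with $\alpha_0$ computed from the privately chosen domain.
The discarded records add $O(\log(N/\beta)/\eps)$ to both bounds.
\end{proof}

Other quantiles are read off from $y$ in the same way. Suppose $y$ is $(\zeta,\alpha)$-accurate with $\zeta<1$, and take the value at weighted rank $t$ from the top of $y$ in any direction.
At least $(t-\alpha)/(1+\zeta)$ true records reach this value, and at most $(t+\alpha)/(1-\zeta)$ exceed it.

\subsection{Extension to other ranges}

Theorems~\ref{thm:halfspace} and~\ref{thm:unbounded} also hold for the following ranges, since on a finite domain each family embeds into halfspaces of $\R^3$.

\emph{Disks in the plane.} The map $(\xi,\eta)\mapsto(\xi,\eta,\xi^2+\eta^2)$ turns disks into halfspaces. One release therefore estimates the number of records within every distance of every location.

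\emph{Orthants in $\R^3$.} We use a standard embedding (see \cite{pt}). Let $\rho_i(z)$ be the rank of the $i$th coordinate of $z$ among the distinct values of that coordinate in $X$.
For integers $t_i$, we have $\rho_i(z)\ge t_i$ for all three $i$ exactly when $\sum_i4^{t_i}4^{-\rho_i(z)}\le3$.
This is a halfspace in the coordinates $4^{-\rho_i(z)}$.

\emph{Time windows.} Map a record with time $s$ and value $v$ to $(s,-s,v)$. The records in a time window with value at least $t$ then form an orthant.
As in Corollary~\ref{cor:max}, one offline release gives the maximum over every window with rank error $O(\log(N/\beta)/\eps)$.

\section{Lower Bounds}\label{sec:lower}

We first recall why Corollary~\ref{cor:max} is optimal, and then show that it fails in five dimensions.
Both proofs use group privacy: replacing $s$ records changes the probability of any event by a factor of at most $e^{\eps s}$.

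\subsection{A single direction}

The following packing argument is standard.

\begin{proposition}
Let $N\ge2$. Suppose an $\eps$-DP mechanism on datasets of $n$ records from $[N]$ estimates the maximum with rank error $\alpha<n$ with probability at least $1-\beta$. Then $\alpha\ge\frac1\eps\ln\frac{N-1}{2\beta}-1$.
\end{proposition}

\begin{proof}
Let $s=\lfloor\alpha\rfloor+1$, and let $x^i$ have $s$ records at $i$ and the rest at $1$. The only correct output on $x^i$ is $i$.
On $x^1$, each output $i>1$ has probability at least $e^{-\eps s}/2$, and together these outputs have probability at most $\beta$.
\end{proof}

\subsection{Five dimensions}

\begin{theorem}\label{thm:five}
There is a constant $c>0$ such that the following holds for all sufficiently large $U$ and all $n\ge U/\eps$.
If an $\eps$-DP mechanism on datasets of $n$ records from $[U]^5$ has rank error $\alpha$ in every direction with probability at least $1/2$, then $\alpha\ge c\ln^2U/\eps$.
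\end{theorem}

Let $G=[k]\times[3k^2]$, and let $\mathcal L$ be the set of $2k^3$ lines $\eta=a\xi+a'$ with $a\in[k]$ and $a'\in[2k^2]$.
We need many subsets of $G$ such that, for any two of them, some line misses one and is rich in the other. The next lemma is proved in Appendix~\ref{app:lines}.

\begin{lemma}\label{lem:lines}
Let $k$ be sufficiently large, $t=(\ln k)/4$ and $D=tk^2$.
There is a family $\mathcal A$ of at least $k^{D/8}/2$ subsets of $G$, each of size at most $6D$, with the following property.
For any distinct $A,B\in\mathcal A$, some line of $\mathcal L$ contains no point of $A$ and at least $t/64$ points of $B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
Let $k=\lfloor(U/9)^{1/4}\rfloor$. The map $\phi(\xi,\eta)=(\xi,\eta,\xi^2,\xi\eta,\eta^2)$ embeds $G$ in $[U]^5$.
For each line $\ell\in\mathcal L$ with coefficients $a,a'$, there is a direction $u_\ell$ with
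\[
\langle u_\ell,\phi(\xi,\eta)\rangle=(a')^2-(\eta-a\xi-a')^2 .
\]
This value equals $(a')^2$ on $\ell$ and is smaller elsewhere.

Let $s=\lfloor\ln k/(50\eps)\rfloor$. Let $x^0$ have all $n$ records at $\phi(1,1)$, and note that $(1,1)$ lies on no line of $\mathcal L$.
For $A\in\mathcal A$, obtain $x^A$ from $x^0$ by moving $s$ records to each point of $\phi(A)$. This moves at most $6Ds\le n$ records.

Suppose $\alpha<st/64$. Take distinct $A,B\in\mathcal A$ and the line $\ell$ from Lemma~\ref{lem:lines}.
A correct output for $x^A$ has $m(u_\ell)<(a')^2$. More than $\alpha$ records of $x^B$ attain the value $(a')^2$, so a correct output for $x^B$ has $m(u_\ell)\ge(a')^2$.
The sets of correct outputs are therefore pairwise disjoint. Summing their probabilities on $x^0$ and using group privacy,
\[
1\ge\tfrac12\,|\mathcal A|\,e^{-6\eps Ds}\ge\tfrac14\exp\Big(\big(\tfrac18-\tfrac6{50}\big)D\ln k\Big),
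\]
which is false for large $k$. Hence $\alpha\ge st/64=\Omega(\ln^2U/\eps)$.
\end{proof}

The proof of Corollary~\ref{cor:max} does not use the dimension. So in $\R^5$ the additive term in \eqref{eq:main} must also be $\Omega(\log^2N/\eps)$, even for $\zeta=1/2$.

\appendix

\section{Geometric lemmas for the partition algorithm}\label{app:geometry}

This appendix supplies the two proofs deferred from Section~\ref{sec:partition}. Neither construction looks at the dataset.

\subsection{Halfspaces are splittable}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $Q'\subseteq Q$ be nonempty with total weight $W'$. Let $s\in(0,1]$ and put $\omega=sW'/(2|Q'|)$.
Represent each $q\in Q'$ by $\lceil w(q)/\omega\rceil$ planes that avoid $X$ and have exactly the points of $q$ above them.
Since $X$ is finite, we can perturb all of these planes into general position. Their number $m$ satisfies
\[
2/s\le W'/\omega\le m\le W'/\omega+|Q'|\le2W'/\omega .
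\]
Apply Proposition~\ref{prop:cutting} with $r=2/s$ and a value of $k$ chosen below. Form cells by assigning each covered point of $X$ to one simplex containing it.
If $q\in Q'$ crosses a cell, then each of its planes strictly separates two points of the simplex, and so meets its interior.
The ranges of $Q'$ crossing a cell thus have total weight at most $\omega m/r\le sW'$.

For (S2), take $Q'=Q$ and $k=\min\{m,2sm\}$.
A point with $\inw(\{z\})\le sW$ lies above at most $sW/\omega+|Q|\le2sm$ planes, so it is covered.
There are at most $50c_0/s$ cells, and we intersect them with the set in (S2).

For (S1), let $Q'$ be the ranges crossing $C$. If there are none, the trivial partition suffices.
Otherwise take $s=1/2$ and $k=m$. All points are covered by at most $100c_0$ cells, which we intersect with $C$.
Only ranges of $Q'$ can cross a subset of $C$, so each resulting cell has crossing weight at most $\crw(C)/2$.
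Thus $b=\lceil100c_0\rceil$ suffices.
\end{proof}

\subsection{Construction of the forest}

\begin{proof}[Proof of Lemma~\ref{lem:forest}]
For $0\le i\le\lceil\log_2r\rceil$, put $s_i=2^i/r$, which is less than $2$. Partition $Z$ into the classes
\[
Z_0=\{z\in Z:\inw(\{z\})\le s_0W\},\qquad Z_i=\{z\in Z:s_iW/2<\inw(\{z\})\le s_iW\}\quad(i\ge1).
\]
By (S2) with $s=\min\{s_i,1\}$, the class $Z_i$ has a partition into at most $2br2^{-i}$ cells with crossing weight at most $s_iW$.
Let $g=\lceil\log_2(4/\theta)\rceil$ and $K_0=2b^{g+1}$, so that $K=12bK_0$.
Split these cells repeatedly using (S1), and assign level $j$ to the cells obtained after $g+j$ splits.
Then $Z_i$ has at most $K_0r2^{-i}b^j$ cells of level $j$, and each satisfies
\begin{equation}\label{eq:cross}
2^j\crw(C)\le\theta s_iW/4 .
\end{equation}
Let $a=\lceil2\log_2b\rceil$. The forest consists of the cells of each $Z_i$ with levels from $j_i=1+\lfloor i/a\rfloor$ to $J$. Note that $j_i\le1+i\le J$.

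For (F1), we have $b^{j_i}\le b2^{i/2}$. So the levels of the roots sum to at most
\[
K_0br\sum_{i\ge0}(1+i)2^{-i/2}\le12K_0br=Kr .
\]

For (F2), the case $i=0$ is immediate from \eqref{eq:cross}.
If $i\ge1$ and $z\in C$, then every range containing $z$ either contains or crosses $C$.
Hence $\inw(C)\ge\inw(\{z\})-\crw(C)\ge s_iW/4$, and \eqref{eq:cross} gives $2^j\crw(C)\le\theta\inw(C)$.

For (F3), the number of nodes of level $j$ is at most $\sum_iK_0r2^{-i}b^j\le Krb^j$.
A node of $Z_i$ has $\inw(C)\le s_iW$, so each class contributes at most $K_0b^jW$ to the sum of $\inw(C)$ at level $j$.
Only the classes with $i<aj$ have nodes of level $j$, and $aK_0\le K$.
\end{proof}

\section{Sets separated by lines}\label{app:lines}

This appendix proves the lemma deferred from Section~\ref{sec:lower}.
The idea is that the lines missing a sparse random set still cover the other points of the grid evenly. Any substantially different set of similar size must then have many points on one of these lines.

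\begin{proof}[Proof of Lemma~\ref{lem:lines}]
Every line of $\mathcal L$ contains exactly $k$ points of $G$.
Let $G_0=[k]\times\{k^2+1,\dots,2k^2\}$. Each of its $k^3$ points lies on exactly $k$ lines of $\mathcal L$, one for each slope.

Form a random set $A$ by including each point of $G$ independently with probability $\rho=t/k$.
A given line misses $A$ with probability $\sigma=(1-\rho)^k\ge e^{-2t}=k^{-1/2}$. Call $A$ \emph{typical} if
\begin{itemize}
\item[(T1)] $|A|\le6D$ and $|A\cap G_0|\ge D/2$,
\item[(T2)] at most $8k^3\sigma$ lines of $\mathcal L$ miss $A$, and
\item[(T3)] every $z\in G_0\setminus A$ lies on at least $k\sigma/2$ lines of $\mathcal L$ that miss $A$.
\end{itemize}
The two sizes in (T1) have means $3D$ and $D$, so (T1) fails with probability $o(1)$.
By Markov's inequality, (T2) fails with probability at most $1/4$.
The lines through a point $z$ share no other point. Given $z\notin A$, they therefore miss $A$ independently, each with probability at least $\sigma$.
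By Chernoff and union bounds, (T3) fails with probability at most $k^3e^{-k\sigma/8}=o(1)$.
So for large $k$, the random set is typical with probability at least $1/2$.

Let $\mathcal A$ be a maximal family of typical sets whose pairwise intersections have fewer than $D/4$ points.
For fixed $A\in\mathcal A$ and a random set $B$ drawn as above, $|A\cap B|$ is binomial with mean at most $6D\rho$. For large $k$, a Chernoff bound gives
\[
\Pr[\,|A\cap B|\ge D/4\,]\le(24e\rho)^{D/4}\le k^{-D/8}.
\]
By maximality and (T1), every typical set shares at least $D/4$ points with some member of $\mathcal A$. Hence $|\mathcal A|\,k^{-D/8}\ge1/2$.

Finally, let $A,B\in\mathcal A$ be distinct. By (T1), at least $D/4$ points of $B$ lie in $G_0\setminus A$.
By (T3), these points have at least $(D/4)(k\sigma/2)=tk^3\sigma/8$ incidences with lines that miss $A$.
By (T2) there are at most $8k^3\sigma$ such lines, so one of them contains at least $t/64$ points of $B$.
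\end{proof}

\end{document}
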